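# Learning Blackwell winners from few comparisons: A staircase of iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blackwell winner of $d$ objects compared along several criteria can be learned from order $d^2\log d$ passive comparisons. We ask what can be learned from fewer, and find that the guarantees deteriorate in discrete steps. For a single criterion, suppose that the number of comparisons per pair lies well between the $L$-fold and the $(L-1)$-fold iterated logarithm of $d$. Then the best win probability that can be secured against all opponents converges to exactly $1/(2L)$. With a constant number of comparisons per pair, it is $(1+o(1))/(2\log^* d)$.

More generally, we compute the limiting minimax risk on every step, for any fixed number of criteria, any convex monotone target set and any $\ell_q$ norm. Consequently, the sample complexity of each nontrivial target is $d^2$ times an iterated logarithm of $d$, and the target determines the number of iterations. A peeling estimator attains these limits. The plug-in estimator, in contrast, can have vanishing win probability on every step but the first.

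## 1 Introduction

Pairwise preferences may be cyclic, but there is always a distribution over objects that wins against each opponent with probability at least one half. It is known as a maximal lottery or von Neumann winner [Fis84, DHS+15]. Bhatia, Pananjady, Bartlett, Dragan and Wainwright [BPB+21] extended this concept to $k$ criteria. Their *Blackwell winner* keeps the vector of $k$ win probabilities as close as possible to a prescribed target set, whatever the opponent.

They showed that a plug-in estimator learns this winner from $n\gtrsim d^2k\log(dk)$ random comparisons, uniformly over targets. Below this sample size their upper bound is vacuous, while their lower bounds concern the rate of convergence for large $n$. What survives below the threshold? And does a modest target require fewer comparisons than an ambitious one?

**Consequences of having few comparisons per pair:** Take one criterion. Suppose that a favorite beats every other object with probability close to one, and that the others, the crowd, tie among themselves. If each pair is compared $o(\log d)$ times, many members of the crowd win all their comparisons with the favorite by luck. One of them might truly beat the favorite, and the data would not reveal which one.

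The learner can therefore rely neither on the favorite against the crowd nor on the crowd against the favorite. It can only use each group to tie with itself, and splitting its mass equally yields a win probability of about $1/4$. With still fewer comparisons, a third and exponentially larger group can play the same role against the first two. We show that this nesting is the only obstruction.

**Contributions:** Write $\log^{(L)}$ for the $L$-fold iterated logarithm. For one criterion, our results give the following picture as $d\to\infty$, of which the first row was known.

| Sample size | Best guaranteed win probability |
|---|---|
| $n/d^2\gg\log d$ | $1/2$ |
| $\log\log d\ll n/d^2\ll\log d$ | $1/4$ |
| $\log^{(L)}d\ll n/d^2\ll\log^{(L-1)}d$ | $1/(2L)$ |
| $n/d^2$ constant | $(1+o(1))/(2\log^*d)$ |

For general targets, the answer depends on what a $1/L$ share of the probability mass can always accomplish. Section 3 defines this quantity. Section 4 gives non-asymptotic upper and lower bounds (Theorems 1 and 2), and deduces the exact limit of the minimax risk (Theorem 3) and the order in $d$ of every target's sample complexity (Corollary 1). Proofs appear in the appendices.

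## 2 Related work

**Learning randomized winners.** The passive guarantees of [BPB+21] rest on estimating every entry of the preference tensor, extending a perturbation bound of [DHS+15]. Recent work adapts Blackwell winners to fine-tuning [ZZG+26], and develops lotteries that are robust across subpopulations, with finite-sample bounds [KWH+26]. Adaptive identification of pure winners is studied in [MBJR23, STV26]. We know of no earlier determination of the passive minimax risk in the regime where uniform entrywise estimation is impossible.

**Selection with limited adaptivity.** When the objects are totally ordered and the noise level is constant, finding the top $m$ in order takes $\Theta(d^2\log m)$ non-adaptive comparisons [BMP19]. Iterated logarithms appear in the work of Agarwal et al. [AAAK17] on selecting the most biased coins, where each additional round of adaptivity buys one more iteration. Our estimator also shrinks a set of candidates in stages. However, its sampling is entirely passive, and each iteration is paid for with probability mass.

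**Smooth strategies.** Capping the weight of every action is a familiar device from hard-core sets and smooth boosting [Imp95, Ser03]. Daskalakis et al. [DGHS23] show that equilibria against capped deviations can be found with few queries. Recursing on whatever a lottery fails to cover is used in committee selection [JMW20]. We combine these two ideas to obtain guarantees against unrestricted opponents. Our lower bound applies the second-moment method for sparse alternatives [IS03] at many scales at once.

## 3 Framework

### 3.1 Preference tensors and Blackwell winners

We use the model of [BPB+21]. A *preference tensor* $\mathbf P\in\mathcal P_{d,k}$ assigns to objects $u,w\in[d]$ a score vector $\mathbf P(u,w)\in[0,1]^k$, subject to $\mathbf P(u,w)+\mathbf P(w,u)=\mathbf 1$. The coordinate $\mathbf P^j(u,w)$ is the probability that $u$ beats $w$ along criterion $j$. We extend $\mathbf P$ bilinearly and identify objects with point masses in the simplex $\Delta_d$.

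A target $S\subseteq[0,1]^k$ is *valid* if it is nonempty, closed, convex and upward closed in the cube. Fix $q\in[1,\infty]$, and write
$$\rho(z)=\min_{s\in S}\|z-s\|_q,\qquad \kappa=k^{1/q},\qquad \rho_0=\rho(\tfrac12\mathbf 1).$$
The function $\rho$ is convex on $\mathbb R^k$, is $\kappa$-Lipschitz for the $\ell_\infty$ norm, and is at most $\kappa$ on the cube. For $z,z'$ in the cube and $t\ge0$,
$$z\le z'+t\mathbf 1\quad\Longrightarrow\quad \rho(z')\le\rho(z)+\kappa t. \tag{1}$$
Indeed, if $s\in S$ is nearest to $z$, then $s\vee z'\in S$ and $0\le s\vee z'-z'\le|s-z|+t\mathbf 1$.

For a nonnegative vector $x$ of total mass at most one, let
$$v(x;\mathbf P)=\max_{i\in[d]}\rho(\mathbf P(x,i)).$$
By convexity, allowing randomized opponents does not change this maximum. A *Blackwell winner* minimizes $v(\cdot\,;\mathbf P)$ over $\Delta_d$, and we denote the minimum by $v^*(\mathbf P)$. Since $\mathbf P(\pi,\pi)=\frac12\mathbf 1$ for $\pi\in\Delta_d$, we always have $v^*(\mathbf P)\ge\rho_0$.

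### 3.2 The depth of a target

For $a\in[0,1]$, define
$$V(a)=\sup_{b\ge1}\ \sup_{\mathbf Q\in\mathcal P_{b,k}}\ \min_{\pi\in\Delta_b}v(a\pi;\mathbf Q).$$
This is the worst-case distance to the target for a player who knows the tensor but may place only mass $a$, the remaining mass losing every comparison. It involves no sampling.

The function $V$ is nonincreasing by (1), and the tensor with one object shows that $V(a)\ge\rho(\frac a2\mathbf 1)$. Convexity and $\rho(\mathbf 1)=0$ give $\rho_0\le\frac23\rho(\frac14\mathbf 1)$. Hence
$$V(a)-\rho_0\ge V(a)/3\qquad\text{for } a\le 1/2. \tag{2}$$

For $S\neq[0,1]^k$, the *depth* $L_S$ is the largest integer $L\ge1$ with $V(1/L)=0$. We set $L_S=1$ if there is no such integer. The depth is finite because $0\notin S$, and it does not depend on $q$.

**Example: Axis-aligned targets.** Let $S=\prod_j[t_j,1]$ and $q=\infty$. Then $V(a)$ is the least $\nu\ge0$ satisfying $2\sum_j(t_j-\nu)_+\le a$.

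For the upper bound, place mass at least $2(t_j-\nu)_+$ on a von Neumann winner of each criterion $j$. For the lower bound, take $k$ objects, where object $j$ surely beats all others along criterion $j$ and the remaining comparisons are ties. This tensor satisfies $\mathbf Q^j(x,j)=x_j/2$, so $v(x;\mathbf Q)\le\nu$ forces $x_j\ge2(t_j-\nu)_+$.

Thus $L_S=\max\{1,\lfloor 1/(2\sum_jt_j)\rfloor\}$. For the standard target $S_0=[\frac12,1]^k$, we have $\rho_0=0$ and
$$V(a)=\frac12-\frac a{2k},\qquad v(\pi;\mathbf P)=\frac12-\min_{i,j}\mathbf P^j(\pi,i). \tag{3}$$
♣

**Example: Weighted combinations of criteria.** Let $S=\{z\in[0,1]^k:\langle w,z\rangle\ge t\}$, with $w\in\Delta_k$ and $t\in(0,1]$. A von Neumann winner of $\sum_jw_j\mathbf Q^j$ shows that $V(a)=0$ when $a\ge2t$, and the one-object tensor shows the converse. Thus $L_S=\max\{1,\lfloor1/(2t)\rfloor\}$. ♣

## 4 Statistical guarantees

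### 4.1 Observation model and minimax risk

Each of $n$ independent samples selects a pair of objects and a criterion uniformly from the $G=k\binom d2$ possibilities, and reveals the Bernoulli outcome of that comparison. As in [BPB+21], the minimax risk is
$$\mathfrak M_{n,d,k}(S)=\inf_{\widehat\pi}\ \sup_{\mathbf P\in\mathcal P_{d,k}}\mathbb E\big[v(\widehat\pi;\mathbf P)-v^*(\mathbf P)\big],$$
where estimators may be randomized. We set $\log^{(0)}d=d$ and $\log^{(\ell)}d=\max\{1,\ln\log^{(\ell-1)}d\}$, and let $\log^*d$ be the least $\ell$ with $\log^{(\ell)}d=1$.

It is convenient to use Poisson sample sizes. A *batch of intensity $r$* consists of $\mathrm{Poi}(rG)$ samples. In a batch, the numbers $W^j_{uw}$ of wins of $u$ over $w\ne u$ along criterion $j$ are independent $\mathrm{Poi}(r\mathbf P^j(u,w))$ variables. They give the unbiased estimate
$$\widehat{\mathbf P}^j(u,w)=\frac12+\frac{W^j_{uw}-W^j_{wu}}{2r}, \tag{4}$$
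whose diagonal entries we set to $1/2$. Since $\Pr\{\mathrm{Poi}(n/2)>n\}\le e^{-n/6}$, our $n$ samples can simulate independent batches of total intensity $n/(2G)$, except with probability $e^{-n/6}$.

### 4.2 Upper bounds via peeling

Fix an accuracy $\epsilon\in(0,\frac12]$. For $U\subseteq[d]$, let $\mathcal C_m(U)$ be the set of distributions on $U$ with all weights at most $1/m$. One stage of our estimator finds such a distribution, together with a list of the opponents that it fails to handle.

**Procedure $\mathrm{Peel}(U,m,a)$.** If $|U|<m$, return an arbitrary $\widehat x\in\Delta_d$ and $U'=U$. Otherwise:

1. Form estimates $\widehat{\mathbf P}$ and $\widehat{\mathbf P}'$ as in (4), from two fresh batches.
2. Let $\widehat x$ attain
$$\widehat v=\min_{x\in\mathcal C_m(U)}\ \max_{y\in\mathcal C_m(U)}\rho\big(a\widehat{\mathbf P}(x,y)\big).$$
3. Return $\widehat x$ and $U'=\{i\in U:\rho(a\widehat{\mathbf P}'(\widehat x,i))>\widehat v+3a\kappa\epsilon\}$.

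The *peeling estimator* with $L$ stages uses $2L$ batches of equal intensity. It starts from $U_0=[d]$ and computes
$$(\widehat x_\ell,U_\ell)=\mathrm{Peel}(U_{\ell-1},m_\ell,1/L),\qquad \ell=1,\dots,L,$$
where $m_\ell=\lceil\log^{(\ell)}d\rceil$ for $\ell<L$ and $m_L=1$. Its output is $\widehat\pi=\frac1L\sum_\ell\widehat x_\ell$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every valid $S$, every $\mathbf P\in\mathcal P_{d,k}$, every $L\ge1$ and all $\epsilon,\delta\in(0,\frac12]$. If*
$$n\ge\frac{CLd^2k}{\epsilon^2}\Big(\log^{(L)}d+k\ln\frac1\epsilon+\ln\frac L\delta\Big),$$
*then, with probability at least $1-\delta$, the peeling estimator satisfies*
$$v(\widehat\pi;\mathbf P)\le V(1/L)+5\kappa\epsilon/L.$$
*For $L=1$, the bound holds with $v^*(\mathbf P)$ in place of $V(1)$.*

The symmetry of preferences enters twice. First, capping both players produces another preference tensor, so the guarantee $V(a)$ remains available. Second, the exceptional opponents are themselves objects that the learner can play. There are only logarithmically many of them, so the next stage faces an exponentially smaller instance.

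### 4.3 Information-theoretic lower bounds

Theorem 1 credits only one of the $L$ components against each opponent. The next result shows that no estimator can count on more.

**Theorem 2.** *Let $S$ be valid, $L\ge2$, $\mathbf Q\in\mathcal P_{b,k}$ and $\eta\in(0,\frac12]$. Put $r=\max\{1,2n/G\}$. If $\log^{(L-1)}d\ge8kbr/\eta^2$, then*
$$\mathfrak M_{n,d,k}(S)\ge\min_{\pi\in\Delta_b}v(\pi/L;\mathbf Q)-\rho_0-3\kappa bL\eta.$$

The proof stacks $L$ enlarged copies of $\mathbf Q$, each exponentially larger than the last, and hides among them objects that defeat the earlier copies. Each resulting instance has a distribution on just two objects that wins with probability nearly $1/2$ along every criterion. The learner cannot locate either object.

### 4.4 The minimax staircase

The two bounds meet.

**Theorem 3.** *Fix $k$, $q$, a valid target $S$ and an integer $L\ge2$. Suppose that $d\to\infty$ with*
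$$\frac{n}{d^2\log^{(L)}d}\to\infty\qquad\text{and}\qquad\frac{n}{d^2\log^{(L-1)}d}\to0.$$
*Then*
$$\mathfrak M_{n,d,k}(S)\to V(1/L)-\rho_0.$$
*In particular, $\mathfrak M_{n,d,k}(S_0)\to\frac12-\frac1{2kL}$ in the $\ell_\infty$ norm.*

Within a step, multiplying the sample size by any constant has no effect on the limit. For a fixed target, the step on which the risk vanishes is given by the depth.

**Corollary 1.** *Fix $k$, $q$ and a valid $S\ne[0,1]^k$. For every sufficiently small fixed $\epsilon>0$, the least $n$ with $\mathfrak M_{n,d,k}(S)\le\epsilon$ is*
$$\Theta\big(d^2\log^{(L_S)}d\big)\qquad\text{as }d\to\infty,$$
*where the constants may depend on $k$, $q$, $S$ and $\epsilon$.*

With one criterion, for instance, the targets $[0.3,1]$, $[0.2,1]$ and $[0.15,1]$ need order $d^2\log d$, $d^2\log\log d$ and $d^2\log\log\log d$ comparisons, respectively.

### 4.5 Finer analysis for the standard target

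We now take $S=S_0$ and $q=\infty$. Our first refinement gives the rate at which the risk settles onto a step, and shows that the factor $\epsilon^{-2}\log^{(L)}d$ in Theorem 1 is sharp.

**Proposition 1.** *Fix $L\ge2$ and let $k=1$. For large $d$ and $\log^{(L)}d\le n/d^2\le(\log^{(L-1)}d)^{1/4}$,*
$$\mathfrak M_{n,d,1}(S_0)=\frac12-\frac1{2L}+\Theta\Bigg(\sqrt{\frac{d^2\log^{(L)}d}{n}}\Bigg),$$
*where the constants depend only on $L$.*

The second describes sample sizes below all the steps.

**Proposition 2.** *Fix $k$ and $\gamma>0$, and let $n=\lceil\gamma d^2\rceil$. As $d\to\infty$,*
$$\mathfrak M_{n,d,k}(S_0)=\frac12-\frac{1+o(1)}{2k\log^*d}.$$

The leading constant does not depend on $\gamma$. It is the same whether one pair in a hundred is compared or a typical pair is compared a hundred times.

Finally, consider the plug-in estimator of [BPB+21]. For $k=1$, it returns a von Neumann winner of the matrix of empirical win frequencies.

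**Proposition 3.** *Let $k=1$, $n/d^2\to\infty$ and $n=o(d^2\log d)$. The worst-case risk of the plug-in estimator tends to $1/2$, however ties are broken and unobserved entries are filled in.*

Thus the plug-in estimator guarantees nothing in this range, whereas peeling guarantees a win probability approaching $1/(2L)$ on step $L$.

## 5 Discussion and future work

Below $d^2\log d$ comparisons, a learner must divide its mass among groups of objects that cannot be trusted against one another. The number of such groups is the height of a tower of exponentials, started at the number of comparisons per pair, that fits within $d$. This accounts exactly for the limiting minimax risk on each step. Since iterated logarithms grow very slowly, the later steps are of structural rather than practical interest.

Several questions remain. What is the shape of the transition when $n/(d^2\log^{(L)}d)$ converges to a constant? What is the optimal dependence on a growing number of criteria? Our hard instances make essential use of intransitivity, so what replaces the staircase when every respondent holds a ranking?

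# Appendices

## A Proofs of the main results

### A.1 Proof of Theorem 1

We first bound the error of the estimate (4) on a pair of distributions.

**Lemma 1.** *Let $x,y\in\Delta_d$ satisfy $x_uy_w\le\theta$ for all $u,w$. For a batch of intensity $r$ and $0<\epsilon\le1$,*
$$\Pr\big\{\|\widehat{\mathbf P}(x,y)-\mathbf P(x,y)\|_\infty>\epsilon\big\}\le2k\exp(-r\epsilon^2/\theta).$$

*Proof.* The error in coordinate $j$ equals $\sum_{u\ne w}c_{uw}(W^j_{uw}-\mathbb EW^j_{uw})$, where $c_{uw}=(x_uy_w-x_wy_u)/(2r)$. We have $|c_{uw}|\le\theta/(2r)$ and $\sum_{u<w}|c_{uw}|\le1/(2r)$. The variance is therefore $r\sum_{u<w}c_{uw}^2\le\theta/(4r)$. Bernstein's inequality for weighted sums of independent Poisson variables bounds the two-sided tail by
$$2\exp\Big(-\frac{\epsilon^2}{2\,(\theta/(4r)+\theta\epsilon/(6r))}\Big)\le2\exp(-r\epsilon^2/\theta).$$
A union bound over $j$ finishes the proof. ∎

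Put $K=\lceil1/\epsilon\rceil^k$. The next lemma analyzes one stage.

**Lemma 2.** *Run $\mathrm{Peel}(U,m,a)$ on a fixed nonempty set $U$, with batches of intensity $r$ satisfying*
$$r\epsilon^2m\ge2\ln|U|+\ln(4k/\delta). \tag{5}$$
*With probability at least $1-\delta$, both of the following hold:*

*(a) $\rho(a\mathbf P(\widehat x,i))\le V(a)+5a\kappa\epsilon$ for every $i\in U\setminus U'$;*

*(b) $|U'|\le K(m-1)$.*

*Proof.* Both claims are immediate if $|U|<m$, so assume $|U|\ge m$. The set $\mathcal C=\mathcal C_m(U)$ is the convex hull of the uniform distributions $\mu_I$ on the $m$-element subsets $I\subseteq U$.

Apply Lemma 1 with $\theta=m^{-2}$ to all pairs $(\mu_I,\mu_J)$. By bilinearity,
$$\|\widehat{\mathbf P}(x,y)-\mathbf P(x,y)\|_\infty\le\epsilon\quad\text{for all }x,y\in\mathcal C, \tag{6}$$
except with probability $2k|U|^{2m}e^{-r\epsilon^2m^2}\le2k(\delta/(4k))^m\le\delta/2$. The second batch is independent of $\widehat x$. Hence Lemma 1 with $\theta=1/m$ gives
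$$\|\widehat{\mathbf P}'(\widehat x,i)-\mathbf P(\widehat x,i)\|_\infty\le\epsilon\quad\text{for all }i\in U, \tag{7}$$
except with probability $2k|U|e^{-r\epsilon^2m}\le\delta/2$. Assume (6) and (7) from now on.

*Part (a).* The formula $\mathbf Q(I,J)=\mathbf P(\mu_I,\mu_J)$ defines a preference tensor whose objects are the $m$-element subsets of $U$. By the definition of $V$, some mixture $x\in\mathcal C$ of the $\mu_I$ satisfies $\rho(a\mathbf P(x,\mu_J))\le V(a)$ for all $J$. Convexity extends this bound to all opponents $y\in\mathcal C$. By (6),
$$\widehat v\le V(a)+a\kappa\epsilon. \tag{8}$$
For $i\in U\setminus U'$, the definition of $U'$ and (7) give $\rho(a\mathbf P(\widehat x,i))\le\widehat v+4a\kappa\epsilon$. This proves (a).

*Part (b).* Partition $[0,1]^k$ into $K$ cubes of side at most $\epsilon$. Suppose that $|U'|>K(m-1)$. Then there is an $m$-element set $J\subseteq U'$ whose score vectors $\mathbf P(\widehat x,i)$, $i\in J$, lie in one cube. Their average $\mathbf P(\widehat x,\mu_J)$ is within $\epsilon$ of each of them. For $i\in J$, the bounds (6) and (7) therefore yield
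$$\|\widehat{\mathbf P}'(\widehat x,i)-\widehat{\mathbf P}(\widehat x,\mu_J)\|_\infty\le3\epsilon.$$
Since $\rho(a\widehat{\mathbf P}(\widehat x,\mu_J))\le\widehat v$, we obtain $\rho(a\widehat{\mathbf P}'(\widehat x,i))\le\widehat v+3a\kappa\epsilon$. This contradicts $i\in U'$. ∎

We now prove the theorem. Each batch has intensity $r=n/(4LG)\ge n/(2Ld^2k)$. For $C$ large enough, the simulation of the batches fails with probability at most $\delta/2$, and
$$r\epsilon^2\ge2\log^{(L)}d+2\ln K+\ln(8kL/\delta).$$
All iterated logarithms are at least one, so the choice of $m_\ell$ ensures that, for every $\ell\le L$,
$$r\epsilon^2m_\ell\ge2\log^{(\ell)}d+2\ln K+\ln(8kL/\delta). \tag{9}$$

Suppose that $|U_{\ell-1}|\le K\log^{(\ell-1)}d$, as is the case for $\ell=1$. If $U_{\ell-1}$ is empty, the conclusions of Lemma 2 hold trivially. Otherwise, (9) implies (5) with $\delta/(2L)$ in place of $\delta$, and we apply Lemma 2 conditionally on the earlier batches. When it succeeds, part (b) gives $|U_\ell|\le K\log^{(\ell)}d$ if $\ell<L$, and $U_\ell=\emptyset$ if $\ell=L$.

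With probability at least $1-\delta$, the simulation and all stages succeed. Every opponent $i$ then belongs to $U_{\ell-1}\setminus U_\ell$ for some $\ell$. Since $\mathbf P(\widehat\pi,i)\ge\mathbf P(\widehat x_\ell,i)/L$, inequality (1) and part (a) give $\rho(\mathbf P(\widehat\pi,i))\le V(1/L)+5\kappa\epsilon/L$.

If $L=1$, then $\mathcal C=\Delta_d$. Taking $x$ to be a Blackwell winner gives (8), and hence the theorem, with $v^*(\mathbf P)$ in place of $V(1)$. ∎

### A.2 Proof of Theorem 2

**Levels.** Define
$$M_1=\lceil1/\eta\rceil,\qquad D_\ell=b(M_1+\dots+M_\ell),\qquad M_\ell=\big\lceil\eta^{-2}e^{krD_{\ell-1}/\eta}\big\rceil\quad(\ell\ge2).$$
We first check that $D_L\le d$. Put $\lambda=2kr/\eta\ge4$. Since $D_{\ell-1}\ge b/\eta$,
$$D_\ell\le3D_{\ell-1}^2e^{krD_{\ell-1}/\eta}\le e^{(2+kr/\eta)D_{\ell-1}}\le e^{\lambda D_{\ell-1}}.$$
Using $2\lambda\le e^\lambda$, we deduce that $2\lambda D_\ell\le\exp(2\lambda D_{\ell-1})$. It follows that $2\lambda D_L\le d$ whenever
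$$2\lambda D_1\le\log^{(L-1)}d. \tag{10}$$
This holds by hypothesis, because $2\lambda D_1\le8kbr/\eta^2$.

Partition $[d]$ into classes $A_{\ell,c}$, for $\ell\in[L]$ and $c\in[b]$, with $|A_{\ell,c}|=M_\ell$ for $\ell<L$ and $|A_{L,c}|\ge M_L$. *Level $\ell$* is the union of the classes $A_{\ell,c}$ over $c$.

**The instances.** The null tensor $\mathbf P_0$ is defined as follows. Within a level, $\mathbf P_0(u,w)=\mathbf Q(c,c')$ for $u\in A_{\ell,c}$ and $w\in A_{\ell,c'}$. If $u$ lies in a later level than $w$, then $\mathbf P_0(u,w)=\eta\mathbf 1$.

Independently and uniformly, choose an object $h$ in level 1 and a *spoiler* $s_{\ell,c}\in A_{\ell,c}$ for each $\ell\ge2$ and $c\in[b]$. Obtain $\mathbf P$ from $\mathbf P_0$ by making two changes, together with the changes that symmetry requires:

- $\mathbf P(s_{\ell,c},w)=\mathbf 1$ for every $w\ne h$ in a level earlier than $\ell$;
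- $\mathbf P(s_{2,1},h)=\frac12\mathbf 1$.

There are $B=b(L-1)$ spoilers. Let $H$ consist of $h$ and the spoilers.

**Step 1: Each instance has a good distribution.** Let $\pi^\circ$ be uniform on $\{h,s_{2,1}\}$. Against either of these two objects it scores $\frac12\mathbf 1$. Every other object of level 1 surely loses to $s_{2,1}$, and every other object of a later level loses to $h$ with probability $1-\eta$. Thus $\mathbf P(\pi^\circ,i)\ge\frac{1-\eta}2\mathbf 1$ for all $i$, and (1) gives
$$v^*(\mathbf P)\le\rho_0+\kappa\eta/2. \tag{11}$$

**Step 2: Distributions that miss $H$ are poor.** Write $\nu=\min_{\pi\in\Delta_b}v(\pi/L;\mathbf Q)$. Any $\pi\in\Delta_d$ gives mass at most $1/L$ to some level $\ell$. Let $y\in\mathbb R_+^b$ list the masses of the classes in that level. Adding mass cannot increase $v$, so $\rho(\mathbf Q(y,c))\ge\nu$ for some $c$.

Take the opponent $i=s_{\ell,c}$ if $\ell\ge2$, and any $i\in A_{1,c}$ if $\ell=1$. Against $i$, an object outside $H$ scores $0$ if its level is earlier than $\ell$, and $\eta\mathbf 1$ if its level is later. Therefore $\mathbf P(\pi,i)\le\mathbf Q(y,c)+(\eta+\pi(H))\mathbf 1$. By (1),
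$$v(\pi;\mathbf P)\ge\nu-\kappa\big(\eta+\pi(H)\big). \tag{12}$$

**Step 3: Every estimator misses $H$.** Let $\widehat\pi$ be computed from one batch of intensity $r$. We claim that, averaging over the random instance,
$$\mathbb E\,\widehat\pi(H)\le(2B+1)\eta. \tag{13}$$

For $\ell\ge2$, let *block $(\ell,c)$* consist of all counts between $A_{\ell,c}$ and the earlier levels. The blocks are disjoint, and the law of block $(\ell,c)$ depends only on $h$ and $s_{\ell,c}$. All counts outside the blocks have their null law.

Fix $h$ and a class $A=A_{\ell,c}$. For $s\in A$, let $\Lambda_s$ be the likelihood ratio of the block with spoiler $s$ relative to the null. The likelihood ratio of $\mathrm{Poi}(\mu')$ to $\mathrm{Poi}(\mu)$ has second moment $\exp((\mu'-\mu)^2/\mu)$ under the latter law. Changing one win probability from $p_0$ to $p$ affects two counts, and so contributes the factor
$$\exp\Big(\frac{r(p-p_0)^2}{p_0(1-p_0)}\Big) \tag{14}$$
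to $\mathbb E_0\Lambda_s^2$. Here $p_0=\eta$ and $p\in\{\frac12,1\}$, so this factor is at most $e^{r/\eta}$. At most $kD_{\ell-1}$ probabilities change, whence
$$\mathbb E_0\Lambda_s^2\le e^{krD_{\ell-1}/\eta}\le\eta^2|A|. \tag{15}$$

Condition also on the other spoilers, and let $\mathbb E'$ denote expectation when this block is given its null law. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\widehat\pi(s_{\ell,c})=\frac1{|A|}\sum_{s\in A}\mathbb E'[\Lambda_s\widehat\pi(s)]\le\frac1{|A|}\Big(\sum_{s\in A}\mathbb E'\Lambda_s^2\Big)^{1/2}\Big(\mathbb E'\sum_{s\in A}\widehat\pi(s)^2\Big)^{1/2}\le\eta.$$
The spoilers therefore receive expected mass at most $B\eta$ in total.

It remains to consider $h$. Under the null, the variables $\Lambda_s$, $s\in A$, have mean one and are independent, since they involve disjoint sets of counts. By (15), their average has variance at most $\eta^2$. After averaging over its spoiler, each block is thus within total variation distance $\eta$ of its null law.

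Given $h$, the blocks are independent of one another and of the remaining counts. The law of all the data is therefore within $B\eta$ of the null law, which does not depend on $h$. Hence $\mathbb E\,\widehat\pi(h)\le1/D_1+B\eta\le(B+1)\eta$. This proves (13).

**Step 4: Conclusion.** By (11), (12) and (13), every estimator based on the batch has average risk at least $\nu-\rho_0-\kappa\eta(2B+\frac52)$.

The batch size has mean $rG\ge2n$. By Chebyshev's inequality, it is below $n$ with probability at most $4/(rG)\le\eta$, where we used $G\ge d\ge2\lambda$. Thus any $n$-sample estimator can be run on the batch at an additional risk of at most $\kappa\eta$. Since $2B+\frac72\le3bL$, the theorem follows. ∎

### A.3 Proof of Theorem 3

For fixed $\epsilon$ and $\delta$, the condition of Theorem 1 eventually holds. Since $v^*(\mathbf P)\ge\rho_0$ and $v\le\kappa$,
$$\limsup\mathfrak M_{n,d,k}(S)\le V(1/L)-\rho_0+5\kappa\epsilon/L+\kappa\delta.$$
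Letting $\epsilon,\delta\to0$ gives the upper bound.

For fixed $\mathbf Q$ and $\eta$, the condition of Theorem 2 eventually holds, because $r=o(\log^{(L-1)}d)$. Letting $\eta\to0$ and then taking the supremum over $\mathbf Q$ gives $\liminf\mathfrak M_{n,d,k}(S)\ge V(1/L)-\rho_0$. The formula for $S_0$ follows from (3). ∎

### A.4 Proof of Corollary 1

For the upper bound, apply Theorem 1 with $L=L_S$ and small fixed accuracy and failure probability. If $L_S\ge2$, use $V(1/L_S)=0$. If $L_S=1$, use the last claim of that theorem.

For the lower bound, put $L=L_S+1$. Then $V(1/L)>0$, so $V(1/L)-\rho_0>0$ by (2). Given $\epsilon$ below this number, choose $\mathbf Q$ and $\eta$ so that the bound of Theorem 2 exceeds $\epsilon$. For large $d$, its hypothesis holds for all $n\le\eta^2G\log^{(L_S)}d/(16kb)$. ∎

## B Proofs for the standard target

### B.1 Proof of Proposition 1

Write $t=n/d^2$ and $z=\log^{(L)}d$. For large $d$ we have $\log^{(L-1)}d=e^z$ and $z\le t\le e^{z/4}$.

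**Upper bound.** Take $\epsilon=\delta=C_L\sqrt{z/t}$, with $C_L$ a large constant. If this exceeds $1/2$, the trivial bound $\mathfrak M_{n,d,1}(S_0)\le1/2$ suffices. Otherwise $\ln(1/\epsilon)\le z$, so Theorem 1 applies and bounds the risk by $\frac12-\frac1{2L}+6\epsilon$.

**Lower bound.** Put
$$r=2n/G\in[4t,8t],\qquad \epsilon=\tfrac1{12}\sqrt{z/r},\qquad \eta=\epsilon/(32L^3).$$
We use the construction of Section A.2 with $b=k=1$, changing only level 1. It now consists of an object $o$ and a set $A$ of $\lceil\eta^{-2}e^{z/8}\rceil$ objects. Under the null, the members of $A$ tie with one another, and $o$ beats each of them with probability $\frac12+\epsilon$. We plant one more independent, uniformly chosen spoiler $s_1\in A$, set $\mathbf P(o,s_1)=\frac12-\epsilon$, and add $s_1$ to $H$.

The later levels are sized as before, starting from $D_1=|A|+1\ge1/\eta$. Condition (10) holds for large $d$, because
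$$2\lambda D_1=O_L(r^{5/2}e^{z/8})=O_L(e^{3z/4}).$$

Step 1 is unchanged. In Step 3, the counts between $o$ and $A$ form one more block. By (14), its likelihood ratios have second moment at most $e^{17r\epsilon^2}\le e^{z/8}\le\eta^2|A|$. This is the bound that the argument requires, so $\mathbb E\,\widehat\pi(H)\le(2L+1)\eta$.

For Step 2, let $a_\ell$ be the mass that $\pi$ gives to level $\ell$, and put $\omega=\min_i\mathbf P(\pi,i)-\eta-\pi(H)$. As before, $\omega\le a_\ell/2$ for $\ell\ge2$. Against the uniform distribution on $\{o,s_1\}$, every object of level 1 other than $s_1$ scores $(1-\epsilon)/2$. Thus $\omega\le a_1(1-\epsilon)/2$. Since the $a_\ell$ sum to one,
$$\omega\le\frac1{2(L+\epsilon)}\le\frac1{2L}-\frac\epsilon{4L^2}.$$
Using (3) and collecting the error terms as in Step 4, we obtain
$$\mathfrak M_{n,d,1}(S_0)\ge\frac12-\frac1{2L}+\frac\epsilon{4L^2}-\Big(2L+\frac72\Big)\eta\ge\frac12-\frac1{2L}+\frac\epsilon{8L^2}.$$
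∎

### B.2 Proof of Proposition 2

Write $L_*=\log^*d$.

**Lower bound.** Apply Theorem 2 with the $k$-object tensor from Section 3.2, with $\eta=L_*^{-3}$ and $L=L_*-\lceil\sqrt{L_*}\rceil$. Its hypothesis holds for large $d$: the intensity $r$ is bounded, while $\log^{(L-1)}d$ is at least a tower of exponentials of height $\lceil\sqrt{L_*}\rceil$. Hence
$$\mathfrak M_{n,d,k}(S_0)\ge\frac12-\frac1{2kL}-\frac{3k}{L_*^2}=\frac12-\frac{1+o(1)}{2kL_*}.$$

**Upper bound.** Fix $\epsilon<1/(10k)$ and a large constant $R\ge4$. Write $z_\ell=\log^{(\ell)}d$, and let $T\le L_*$ be the last index with $z_T\ge R$. Since $z_{\ell-1}\ge2z_\ell$ for $\ell\le T$, we have $\sum_{\ell=1}^T1/z_\ell\le2/R$.

The available intensity is at least $r_0=\gamma/k$. Starting from $U_0=[d]$, compute
$$(\widehat x_\ell,U_\ell)=\mathrm{Peel}(U_{\ell-1},\lceil z_\ell^3\rceil,1),\qquad \ell=1,\dots,T,$$
using two batches of intensity $r_0/z_\ell$ at stage $\ell$. The total intensity used is at most $r_0$.

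If $|U_{\ell-1}|\le Kz_{\ell-1}^3$, then condition (5) with $\delta=1/z_\ell$ follows from
$$r_0\epsilon^2z_\ell^2\ge6z_\ell+2\ln K+\ln(4kz_\ell),$$
which holds when $R$ is large enough. On success, Lemma 2(b) gives $|U_\ell|\le Kz_\ell^3$. By induction, all stages succeed with probability at least $1-2/R-e^{-n/6}$, and then $|U_T|\le Ke^{3R}$.

Let $\widehat\pi$ be the average of $\widehat x_1,\dots,\widehat x_T$ and the point masses on the members of $U_T$. By Lemma 2(a) and (3), $\widehat x_\ell$ scores at least $\frac1{2k}-5\epsilon$ along every criterion against each member of $U_{\ell-1}\setminus U_\ell$. Each member of $U_T$ ties with its own point mass. Scores are always nonnegative, so
$$\mathbb E\min_{i,j}\mathbf P^j(\widehat\pi,i)\ge\Big(1-\frac2R-e^{-n/6}\Big)\frac{1/(2k)-5\epsilon}{L_*+Ke^{3R}}.$$
By (3), the risk is at most $1/2$ minus this quantity. Letting $d\to\infty$, then $R\to\infty$, and then $\epsilon\to0$ completes the proof. ∎

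### B.3 Proof of Proposition 3

Fix a small $\eta>0$. Let object 1 beat every other object with probability $1-\eta$, and let all other pairs tie. Write $\widetilde{\mathbf P}$ for the empirical matrix and put $r=n/\binom d2$, so that $r\to\infty$ and $r=o(\log d)$. Let $F$ be the set of objects that were compared with object 1 at least once and won every such comparison.

By Chebyshev's inequality, a given pair is compared between $1$ and $2r$ times with probability at least $1-1/r$. With probability tending to one, this holds for at least $d/2$ of the pairs $\{1,i\}$. Given the numbers of comparisons, each such $i$ belongs to $F$ independently, with probability at least $\eta^{2r}=d^{-o(1)}$. Thus, with probability tending to one, $|F|\ge\sqrt d$ and at least $n/2$ samples do not involve object 1. Condition on the samples involving object 1, and suppose that both events hold.

Fix $i\ne1$. Any $m$ specified pairs not containing object 1 all go unobserved with probability at most $e^{-mr/2}$. So the probability that more than $\eta|F|$ of the pairs $\{i,f\}$, $f\in F\setminus\{i\}$, are unobserved is at most $2^{|F|}e^{-\eta r|F|/2}$. Given the numbers of comparisons, the observed entries $\widetilde{\mathbf P}(i,f)$ are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, their sum exceeds its mean by $\eta|F|$ with probability at most $e^{-2\eta^2|F|}$.

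Let $y$ be uniform on $F$. A union bound shows that, with probability tending to one, $\widetilde{\mathbf P}(i,y)\le\frac12+2\eta$ for all $i\ne1$. Moreover, $\widetilde{\mathbf P}(1,y)=0$. Every von Neumann winner $x$ of $\widetilde{\mathbf P}$ then satisfies
$$\tfrac12\le\widetilde{\mathbf P}(x,y)\le(1-x_1)(\tfrac12+2\eta),$$
so $x_1\le4\eta$. Its true score against object 1 is at most $\eta+x_1/2\le3\eta$. Since $v^*(\mathbf P)=0$, the risk is at least $\frac12-3\eta-o(1)$. As $\eta$ is arbitrary and the risk never exceeds $1/2$, the claim follows. ∎
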